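\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Hi}{{\cal H}_\infty}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\e}{\epsilon}

\title{The $L_2$ gain of delay differential algebraic equations under a generic vanishing modulation of the delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong H-infinity norm of a delay differential algebraic equation (DDAE) is defined as a worst case over small constant delay errors, but it is also the typical case. We determine the typical $L_2$ gain when the errors vary in time. We consider strongly stable DDAEs of index one in which some delays have the form $\tau_i+\e\eta_i(t)$ and the remaining ones are constant and rationally independent. The waveform $\vec\eta$ is fixed, and generic in the sense that samples of its derivatives are algebraically independent. An example is given by band-limited, absolutely convergent sums of infinitely many sinusoids with rationally independent frequencies. We prove that, as $\e\to0$, the gain converges to the larger of the nominal H-infinity norm and the optimal value of a matrix inequality of Lyapunov-Krasovskii type, provided that this value is finite. Otherwise the internal gain diverges. The limit does not depend on the generic waveform, it equals the worst case over all bounded Lipschitz waveforms, and it can exceed the strong H-infinity norm by any factor. Triangular waves can give a strictly smaller value. The proof rests on a noncommutative version of Kronecker's theorem, which we derive from the embedding of finite 2-groups in the Nottingham group.
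\end{abstract}

\section{Introduction}
A bound on the $L_2$ gain of a control loop is useful only if it survives small modeling errors. This is a delicate matter for interconnections with delays, which are described by delay differential algebraic equations (DDAEs), because their $\Hi$ norm can jump when the delays change. Gumussoy and Michiels \cite{GM} therefore introduced the \emph{strong $\Hi$ norm}, in analogy with the strong stability of neutral equations \cite{HVL}. They showed that it is the larger of the $\Hi$ norm and a maximum over a torus, which accounts for the high frequencies. By Kronecker's theorem, this maximum is approached whenever the delays are rationally independent \cite[Proposition 4.3]{GM}. Hence the strong norm is not pessimistic: almost every small constant error is as bad as the worst one.

In this work we ask what the typical gain is when the errors vary in time. We study the system
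\begin{equation}\label{system}
\left\{\begin{array}{l}
E\dot x(t)=A_0x(t)+\sum_{i=1}^m A_i\,x(t-\tau_i-\e\eta_i(t))+Bw(t),\\
z(t)=Cx(t),
\end{array}\right.
\end{equation}
with real matrices and nominal delays $\tau_i>0$. The delays with index in a set $\M$ are modulated, and $\eta_i=0$ for the others. The \emph{waveform} $\vec\eta$ is given in advance and has nothing to do with the system matrices. Only its amplitude $\e$ tends to zero.

We assume that the nominal system has index one and is strongly stable, and that the unmodulated delays are rationally independent. Our main result, Theorem~\ref{thm:main}, states that for every \emph{generic} waveform the $L_2$ gain $g(\e)$ of (\ref{system}) satisfies
\begin{equation}\label{limit}
\lim_{\e\to0+}g(\e)=\max\left(\|T\|_\infty,\gamma_\M\right),
\end{equation}
provided that $\gamma_\M<\infty$. Here $T$ is the nominal transfer function and $\gamma_\M$ is the optimal value of a matrix inequality for the delay difference part. For $\M=\emptyset$ the right-hand side is the strong $\Hi$ norm. If at most one delay is unmodulated, $\gamma_\M$ is found from a single semidefinite program. The right-hand side also bounds the limiting gain for every bounded Lipschitz waveform, so the typical case is again the worst case. One explicit, arbitrarily slow waveform is a worst case for all these systems at once. Some condition on the waveform is needed, since (\ref{limit}) can fail for triangular waves.

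Matrix inequalities of this type are well known as \emph{sufficient} conditions, see Carvalho \cite{Carvalho} for difference equations, Fridman and Shaked \cite{FS} for the $\Hi$ control of DDAEs, and Damak et al.\ \cite{Damak} for time-varying delays. Coron and Nguyen \cite{CN} showed by a counterexample that strong stability does not guarantee stability when the delays vary. Further results concern variable delays in retarded and neutral systems \cite{BP}, difference equations with one variable delay \cite{MM} or with variable coefficients \cite{CMS}, and the strong $\Hi$ norm with uncertain matrices \cite{AM}. The closest \emph{exactness} results are those for scaled small-gain conditions, due to Shamma \cite{Shamma}, Megretski and Treil \cite{MT}, Poolla and Tikku \cite{PT} and Paganini \cite{Paganini}; see \cite{BGM} for a formulation with noncommuting variables. In those results the uncertainty ranges over a large class of time-varying operators, and a bad operator is built from the system data. In (\ref{system}) there is no perturbation left to build, and only the input can be chosen. We are not aware of earlier work that determines the limit (\ref{limit}) for a fixed waveform.

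The main step is Theorem~\ref{thm:kron}. Kronecker's theorem says that rationally independent delays can imitate any tuple of unimodular numbers. We show that generically modulated delays can imitate any tuple of unitary \emph{matrices}. To this end we expand the delayed time instants in powers of $\e$ and reduce the coefficients modulo two. The delays then act as substitutions of power series over the field with two elements. By a theorem of Leedham-Green and Weiss \cite{Camina}, such substitutions realize every finite 2-group, and a coupling argument shows that finite 2-groups suffice.

The article is organized as follows. Section~\ref{sec:mot} contains two motivating examples, and Section~\ref{sec:prelim} the assumptions and the definition of generic waveforms. The Kronecker theorem is proved in Section~\ref{sec:kron} and formula (\ref{limit}) in Section~\ref{sec:gain}. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:conc}. Three lemmas are deferred to Appendix~\ref{sec:app}.

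\subsection*{Notations} We use the following symbols.
\begin{tabbing}
\hspace{2.4cm}\=\kill
$j$ \>: the imaginary unit\\
$\mathbb{F}_2$ \>: the field with two elements\\
$\mathrm{U}(d)$ \>: the group of unitary $d\times d$ matrices\\
$|X|$ \>: Euclidean norm of a vector, Frobenius norm of a matrix\\
$\#F$ \>: number of elements of a finite set\\
$\|\cdot\|$ \>: $L_2(\R)$ norm of a signal, induced norm of an operator or matrix\\
$\M,\ \K$ \>: indices of the modulated delays, and $\K=\{1,\ldots,m\}\setminus\M$
\end{tabbing}
Signals may be complex or matrix valued, with operators acting column by column. This does not change any induced norm.

\section{Motivating examples}\label{sec:mot}
We write
\[
\phi_i(t)=t-\tau_i-\e\eta_i(t),\qquad S_i^\e f=f\circ\phi_i .
\]
Both examples below take the form (\ref{system}), with $E=0$, after the introduction of slack variables. The first one shows that the operators $S_i^\e$ do not commute, even approximately.

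\begin{example}\rm
Let $z=S_1^\e S_2^\e w-S_2^\e S_1^\e w$. The transfer function vanishes for all constant delays, so the strong $\Hi$ norm is zero. Now take $\tau_1=\pi$, $\eta_1=0$, $\eta_2(t)=\sin t$, and
\[
w(t)=v(t+\tau_1+\tau_2)\,e^{j\pi t/(2\e)},
\]
with $v$ continuous and compactly supported. As $\e\to0$ we get $|z(t)|\to2|v(t)\sin(\frac\pi2\sin t)|$. By concentrating $v$ near $\pi/2$ we see that the gain tends to $2$, the bound given by the triangle inequality.
\end{example}

In that example a modulated carrier is enough to reach the bound. In general the situation is less simple.

\begin{example}\label{ex:ico}\rm
Let $R_1,R_2\in\R^{3\times3}$ generate the rotation group of the icosahedron, let $\M=\{1,2\}$, and let
\[
z=w+R_1S_1^\e w+R_2S_2^\e w .
\]
The gain is at most $3+O(\e)$. It is close to $3$ only if there is a signal on which the two delays act almost as the rotations $R_1^{-1}$ and $R_2^{-1}$. We shall see that for a generic waveform such a signal exists for all small $\e$. For triangular waves with periods incommensurate with $\tau_1$ it does not (Proposition~\ref{prop:triangle}).
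\end{example}

\section{Preliminaries}\label{sec:prelim}

\subsection*{Assumptions}
The three assumptions below are in force throughout. The first two are those of \cite{GM}, written in convenient coordinates and in spectral form.

\begin{assumption}[index one]\label{as:index}
With respect to a partition $x=(x_1,x_2)$ we have $E=\mathrm{diag}(I,0)$ and $A_0^{(22)}=-I$.
\end{assumption}

Here $A_i^{(kl)}$, $B_k$ and $C_l$ denote the blocks of $A_i$, $B$ and $C$. We abbreviate $H_i=A_i^{(22)}$ for $i\geq1$, and put $\Delta(\lambda)=\lambda E-A_0-\sum_{i=1}^mA_ie^{-\lambda\tau_i}$.

\begin{assumption}[strong stability]\label{as:stab}
The matrix $\Delta(\lambda)$ is nonsingular for $\Re(\lambda)\geq0$, and $I-\sum_{i=1}^mz_iH_i$ is nonsingular whenever $|z_i|\leq1$ for all $i$.
\end{assumption}

\begin{assumption}\label{as:indep}
The delays $\tau_i$, $i\in\K$, are rationally independent.
\end{assumption}

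The last assumption is no restriction if at most one delay is unmodulated.

\subsection*{Gains}
A \emph{waveform} is a tuple $\vec\eta$ of bounded Lipschitz functions $\eta_i:\R\to\R$ with $\eta_i=0$ for $i\in\K$. We always take $\e$ so small that the delays are bounded away from zero and the maps $\phi_i$ are bi-Lipschitz. Consider the operator
\[
\Lop_\e=E\frac{d}{dt}-A_0-\sum_{i=1}^mA_iS_i^\e
\]
from $\mathcal{X}=\{x\in L_2:\dot x_1\in L_2\}$ to $L_2$. We call (\ref{system}) \emph{stable} if $\Lop_\e$ is bijective and its inverse is causal. The \emph{gain} and the \emph{internal gain} are then
\[
g(\e)=\|C\Lop_\e^{-1}B\|,\qquad \kappa(\e)=\|\Lop_\e^{-1}\|,
\]
both as norms from $L_2$ to $L_2$. For a system that is not stable we set both to $\infty$.

By Assumption~\ref{as:stab} and a Schur complement with respect to the lower right block, $\Delta(\lambda)^{-1}$ is analytic and bounded on the closed right half plane. Hence the nominal system is stable, and $g(0)=\|T\|_\infty$ with $T(\lambda)=C\Delta(\lambda)^{-1}B$.

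\subsection*{Generic waveforms}
Let $\Lambda=\Z\tau_1+\cdots+\Z\tau_m$, and let $\Lambda_N\subset\Lambda$ be the set of real numbers of the form $\sum_in_i\tau_i$ with integers $|n_i|\leq N$.

\begin{definition}\label{def:generic}
A waveform is \emph{generic of order $N$} if it is of class $C^{N+1}$ and, for at least one $t_0\in\R$, the components of
\[
J_N(t_0)=\left(\eta_i^{(r)}(t_0+a):\ i\in\M,\ a\in\Lambda_N,\ 0\leq r\leq N\right)
\]
are algebraically independent over $\mathbb{Q}$. It is \emph{generic} if it is generic of every order.
\end{definition}

There are only countably many polynomials with rational coefficients. Hence a smooth random waveform is almost surely generic as soon as each $J_N(0)$ has a probability density. The next proposition gives band-limited and deterministic examples.

\begin{proposition}\label{prop:generic}
For every $N$ and $\Omega>0$ there is a number $n_0=n_0(N,\Omega,\vec\tau)$ with the following property. For $i\in\M$ let
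\[
\eta_i(t)=\sum_l b_{il}\cos(\omega_{il}t+\varphi_{il}),\qquad b_{il}\neq0,\qquad \sum_l|b_{il}|<\infty,
\]
where each sum has at least $n_0$ terms, with distinct frequencies in $(0,\Omega]$. Then $\vec\eta$ is generic of order $N$
\begin{enumerate}
\item for almost every choice of the phases;
\item for every choice of the phases, if the family of all $\omega_{il}$ is rationally independent.
\end{enumerate}
In particular, if all sums are infinite, then $\vec\eta$ is generic in both cases.
\end{proposition}

\begin{proof}
Let $n_1=(N+1)\,\#\Lambda_N$ and $v(\omega)=((j\omega)^re^{j\omega a})_{r,a}\in\C^{n_1}$. The term with index $(i,l)$ contributes $b_{il}\Re(e^{j\varphi_{il}}v(\omega_{il}))$ to the $i$th block of $J_N(0)$. For a real unit vector $c$, the entire function $c^Tv(\omega)$ is not identically zero. By Hurwitz's theorem and compactness of the sphere, it has at most $n_2$ zeros in $[0,\Omega]$, with $n_2$ independent of $c$. Put $n_0=n_1+n_2$.

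For each $i$ we select $n_1$ terms, and values of their phases, such that the vectors $\Re(je^{j\varphi_{il}}v(\omega_{il}))$ are linearly independent. This can be done one term at a time. Indeed, if $c$ is orthogonal to the vectors selected so far, then some unused frequency has $c^Tv(\omega_{il})\neq0$, and a suitable phase gives a vector that is not orthogonal to $c$. Thus, whatever the other phases are, $J_N(0)$ has a nonsingular Jacobian with respect to the selected phases at some point.

Let $Q$ be a nonzero polynomial with rational coefficients. Then $Q(J_N(0))$ is a real analytic function of the selected phases that is not identically zero. The first assertion follows from Fubini's theorem and the countability of the set of $Q$. In the second case, the curve $t\mapsto(\varphi_{il}+\omega_{il}t)_{i,l}$ is dense in the torus of all phases by Kronecker's theorem, and $J_N(0)$ is continuous on that torus. So the analytic function $t\mapsto Q(J_N(t))$ is not identically zero, and it has countably many zeros. Any $t_0$ outside the union of these zero sets will do.
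\end{proof}

For instance, if $p_l$ is the $l$th prime, then
\[
\eta_i(t)=\sum_{l\geq1}2^{-l}\sin\left(\Omega t/\sqrt{p_{ml+i}}\right),\qquad i\in\M,
\]
is generic for all nominal delays and every $\Omega>0$.

\section{A Kronecker theorem for modulated delays}\label{sec:kron}

We call a tuple $(V_1,\ldots,V_m)$ in $\mathrm{U}(d)$ \emph{admissible} if the matrices $V_i$, $i\in\K$, commute with each other. The following theorem does not involve the system matrices.

\begin{theorem}\label{thm:kron}
Let $(V_1,\ldots,V_m)$ be admissible and $\delta>0$. There is an integer $N$ with the following property. For every waveform that is generic of order $N$ there are signals $u_\e:\R\to\C^{d\times d}$, defined for all small $\e>0$, such that
\begin{equation}\label{kron1}
\int_\R u_\e u_\e^*\,dt=I,\qquad \lim_{\e\to0+}\|u_\e\|_{L_1}=0,
\end{equation}
and
\begin{equation}\label{kron2}
\limsup_{\e\to0+}\|S_i^\e u_\e-V_iu_\e\|\leq\delta,\qquad i=1,\ldots,m.
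\end{equation}
\end{theorem}

\begin{proof}
Fix $\beta>0$ with $\sqrt\beta+2\sqrt{2\beta d}\leq\delta$. The signal $u_\e$ will be a finite train of narrow pulses, whose positions are polynomials in $\e$.

\emph{Step 1: removing the constant delays.}
The group $\Lambda$ is free abelian of finite rank. Let $F_0\subset\Lambda$ be a box with respect to a basis, so large that for each $i$ we have $a-\tau_i\in F_0$ for all but a fraction $\beta$ of the $a\in F_0$.

Let $\Lambda^0$ be the subgroup generated by the $\tau_i$, $i\in\K$. By Assumption~\ref{as:indep} and admissibility, there is a homomorphism $\Lambda^0\to\mathrm{U}(d)$ that sends $-\tau_i$ to $V_i$ for $i\in\K$. Copying it to each coset of $\Lambda^0$, we obtain a map $D:\Lambda\to\mathrm{U}(d)$ with $D(a-\tau_i)=V_iD(a)$ for $i\in\K$. Define
\[
V_{i,a}=D(a-\tau_i)^{-1}V_iD(a),\qquad 1\leq i\leq m,\quad a\in F_0 .
\]
Then $V_{i,a}=I$ for $i\in\K$.

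\emph{Step 2: a model in characteristic two.}
Apply Lemma~\ref{lem:coupling} to the finitely many matrices $V_{i,a}$. It gives a finite 2-group $G$, a map $G\to\mathrm{U}(d)$, and elements $\sigma_{i,a}\in G$, which equal the identity for $i\in\K$. By Lemma~\ref{lem:nott} there is a $k\geq2$ such that, with $\mathcal{A}=\mathbb{F}_2[s]/(s^k)$, the group $G$ acts freely on $s\mathcal{A}$ and
\begin{equation}\label{action}
\sigma_{i,a}\cdot\alpha=\alpha+s\sum_{r=0}^{k-2}p_{i,a,r}\,\alpha^r,\qquad \alpha\in s\mathcal{A},
\end{equation}
for certain $p_{i,a,r}\in\mathcal{A}$. Since each orbit is a copy of $G$, we obtain a map $\Phi:s\mathcal{A}\to\mathrm{U}(d)$ with
\begin{equation}\label{average}
\frac1{\#(s\mathcal{A})}\sum_{\alpha\in s\mathcal{A}}\left|\Phi(\sigma_{i,a}\cdot\alpha)-V_{i,a}\Phi(\alpha)\right|^2\leq\beta
\end{equation}
for all $i$ and all $a\in F_0$. Choose $N\geq k$ with $F_0\subset\Lambda_N$. So far the waveform has not been used.

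\emph{Step 3: mapping the Taylor coefficients to the model.}
Let $\vec\eta$ be generic of order $N$, with $t_0$ as in Definition~\ref{def:generic}. Put
\[
e_{i,a,r}=-\eta_i^{(r)}(t_0+a)/r!,\qquad a\in F_0,\quad 0\leq r\leq k-2,
\]
and let $\mathcal{R}\subset\R$ be the unital ring generated by these numbers. They vanish for $i\in\K$. By genericity, $\mathcal{R}$ is a polynomial ring over $\Z$ in the $e_{i,a,r}$ with $i\in\M$. Let $\mathcal{B}=\mathcal{R}[s]/(s^k)$, and define maps $\psi_{i,a}$ of $s\mathcal{B}$ into itself by
\[
\psi_{i,a}(\xi)=\xi+s\sum_{r=0}^{k-2}e_{i,a,r}\,\xi^r .
\]
Because $\mathcal{R}$ is a polynomial ring, there is a unital ring homomorphism $h:\mathcal{B}\to\mathcal{A}$ with $h(s)=s$ and $h(e_{i,a,r})=p_{i,a,r}$ for $i\in\M$. By (\ref{action}),
\begin{equation}\label{intertwine}
h(\psi_{i,a}(\xi))=\sigma_{i,a}\cdot h(\xi).
\end{equation}
This also holds for $i\in\K$, where both sides equal $h(\xi)$.

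\emph{Step 4: an almost invariant finite set.}
Write $\xi=\sum_{l=1}^{k-1}\xi_ls^l$ with $\xi_l\in\mathcal{R}$. The map $\psi_{i,a}$ adds to $\xi_l$ an increment that depends only on $i$, $a$ and $\xi_1,\ldots,\xi_{l-1}$. In particular, it is injective.

We choose finite sets $F_1,\ldots,F_{k-1}\subset\mathcal{R}$ recursively. Only finitely many increments of $\xi_l$ occur for $a\in F_0$, $\xi_1\in F_1,\ldots,\xi_{l-1}\in F_{l-1}$. Take a finite set of monomials of $\mathcal{R}$ that contains $1$ and all monomials of these increments. Let $F_l$ consist of their linear combinations with coefficients in $\{1,\ldots,2L\}$, where $L$ is so large that each increment moves at most a fraction $\beta/k$ of $F_l$ out of $F_l$.

Let $F=\{\xi:\xi_l\in F_l\mbox{ for all }l\}$ and $\F=F_0\times F$, and define
\[
\Psi_i(a,\xi)=(a-\tau_i,\psi_{i,a}(\xi)),\qquad \F_i=\{p\in\F:\Psi_i(p)\in\F\}.
\]
The map $\Psi_i$ is injective on $\F$, so that
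\begin{equation}\label{folner}
\#(\F\setminus\Psi_i(\F_i))=\#(\F\setminus\F_i)\leq2\beta\,\#\F .
\end{equation}

If $\xi$ is uniformly distributed on $F$, the parities of its integer coefficients are independent and uniform. The element $h(\xi)$ is an $\mathbb{F}_2$-linear function of these parities. This function is onto $s\mathcal{A}$, because the monomial $1$ was included for every $l$. Hence $h(\xi)$ is uniformly distributed on $s\mathcal{A}$. For $p=(a,\xi)\in\F$ define the unitary matrix $U_p=D(a)\Phi(h(\xi))$. For $p\in\F_i$, (\ref{intertwine}) gives
\[
U_{\Psi_i(p)}-V_iU_p=D(a-\tau_i)\left[\Phi(\sigma_{i,a}\cdot h(\xi))-V_{i,a}\Phi(h(\xi))\right].
\]
It now follows from (\ref{average}) that
\begin{equation}\label{labels}
\sum_{p\in\F_i}\left|U_{\Psi_i(p)}-V_iU_p\right|^2\leq\beta\,\#\F .
\end{equation}

\emph{Step 5: the pulse train.}
The finite set $\F$ is now fixed, and we let $\e\to0$. To $p=(a,\xi)\in\F$ we assign the time
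\[
t_p=t_0+a+\sum_{l=1}^{k-1}\xi_l\e^l .
\]
For $p\neq q$, the difference $t_p-t_q$ is a nonzero real polynomial in $\e$ of degree less than $k$. So $|t_p-t_q|\geq c\e^{k-1}$ for some $c>0$ and all small $\e$. On the other hand, Taylor's formula for $\eta_i$ at $t_0+a$ gives
\[
\phi_i(t_p)=t_{\Psi_i(p)}+O(\e^k),\qquad p\in\F_i .
\]
We choose the pulse width $\ell=\e^{k-1/2}$, which lies between these two scales. Let $\chi_p$ be $\ell^{-1/2}$ times the indicator function of $I_p=[t_p,t_p+\ell]$. For small $\e$ the $\chi_p$ are orthonormal. For $p\in\F_i$, the endpoints of $\phi_i^{-1}(I_{\Psi_i(p)})$ differ from those of $I_p$ by $O(\e^k+\e\ell)=o(\ell)$. Therefore
\begin{equation}\label{pulses}
\|S_i^\e\chi_{\Psi_i(p)}-\chi_p\|\to0 .
\end{equation}

Put $u_\e=(\#\F)^{-1/2}\sum_{p\in\F}U_p\chi_p$. Then (\ref{kron1}) holds, as $\|u_\e\|_{L_1}=(d\ell\,\#\F)^{1/2}$. Moreover,
\begin{multline*}
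(\#\F)^{1/2}(S_i^\e u_\e-V_iu_\e)=\sum_{p\in\F_i}\left(U_{\Psi_i(p)}S_i^\e\chi_{\Psi_i(p)}-V_iU_p\chi_p\right)\\
+S_i^\e\sum_{p\in\F\setminus\Psi_i(\F_i)}U_p\chi_p-\sum_{p\in\F\setminus\F_i}V_iU_p\chi_p .
\end{multline*}
We bound the first sum by (\ref{labels}) and (\ref{pulses}), and the other two by (\ref{folner}) and $\|S_i^\e\|\to1$. The upper limit in (\ref{kron2}) is then at most $\sqrt\beta+2\sqrt{2\beta d}\leq\delta$.
\end{proof}

\section{The limit of the $L_2$ gain}\label{sec:gain}

We start with the quantity that replaces the maximum over the torus. For complex vectors $\zeta=(x,(y_i)_{i\in\M},w)$, where $x$ and $y_i$ have the size of $x_2$, and for $\vec\theta\in[0,2\pi]^\K$, let
\[
L(\vec\theta)\zeta=x-\sum_{i\in\K}e^{-j\theta_i}H_ix-\sum_{i\in\M}H_iy_i-B_2w .
\]

\begin{definition}\label{def:gamma}
A level $\gamma>0$ is \emph{feasible} if there are Hermitian matrices $P_i$, $i\in\M$, such that
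\begin{equation}\label{form}
q(\zeta):=|C_2x|^2-\gamma^2|w|^2+\sum_{i\in\M}\left(x^*P_ix-y_i^*P_iy_i\right)<0
\end{equation}
for all $\vec\theta$ and all $\zeta\neq0$ with $L(\vec\theta)\zeta=0$. The infimum of the feasible levels is denoted by $\gamma_\M\in[0,\infty]$.
\end{definition}

For $\M=\emptyset$ we get
\[
\gamma_\emptyset=\max_{\vec\theta}\Big\|C_2\Big(I-\sum_{i=1}^me^{-j\theta_i}H_i\Big)^{-1}B_2\Big\|,
\]
and $\max(\|T\|_\infty,\gamma_\emptyset)$ is the strong $\Hi$ norm \cite[Theorem 4.5]{GM}. For $\K=\emptyset$, feasibility is the linear matrix inequality
\begin{equation}\label{lmi}
[H_1\ \cdots\ H_m\ B_2]^T\Big(C_2^TC_2+\sum_{i=1}^mP_i\Big)[H_1\ \cdots\ H_m\ B_2]\prec\mathrm{diag}(P_1,\ldots,P_m,\gamma^2I),
\end{equation}
which is the input-output version of the condition in \cite{Carvalho}. The first assertion below comes from the separation argument that is standard for scaled small-gain conditions, cf.\ \cite{MT,Paganini,BGM}.

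\begin{proposition}\label{prop:dual}
Feasibility has the following properties.
\begin{enumerate}
\item A level $\gamma>0$ is infeasible if and only if there are an admissible tuple, of some size $d$, and matrices $(X,W)\neq(0,0)$ with $d$ columns such that
\begin{equation}\label{dual}
X=\sum_{i=1}^mH_iXV_i+B_2W,\qquad |C_2X|\geq\gamma|W| .
\end{equation}
\item The value $\gamma_\M$ is nondecreasing in $\M$. If $\#\K\leq1$, it is the infimum of the $\gamma$ for which (\ref{lmi}) is solvable.
\item The matrices $P_i$ in Definition~\ref{def:gamma} are positive definite.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that (\ref{dual}) holds. After replacing $(X,W,V_i)$ by $(XQ,WQ,Q^*V_iQ)$ with $Q$ unitary, the $V_i$, $i\in\K$, are diagonal. Each column $\zeta_l$ of $(X,(XV_i)_{i\in\M},W)$ then lies in the kernel of some $L(\vec\theta)$, and not all columns vanish. For any $P_i$ we have $\sum_lq(\zeta_l)=|C_2X|^2-\gamma^2|W|^2\geq0$. Thus $\gamma$ is infeasible.

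Conversely, let $\gamma$ be infeasible, and consider the compact set
\[
\left\{\left(|C_2x|^2-\gamma^2|w|^2,\ (xx^*-y_iy_i^*)_{i\in\M}\right):\ |\zeta|=1,\ L(\vec\theta)\zeta=0\mbox{ for some }\vec\theta\right\}.
\]
Suppose that its convex hull misses the ray $[0,\infty)\times\{0\}$. Strict separation gives a linear functional $(p_0,(P_i))$, with $p_0\geq0$, that is negative on the set. By compactness we may increase $p_0$ slightly and then scale it to $1$, which contradicts infeasibility. So a finite convex combination lies on the ray. Multiply the corresponding vectors $\zeta$ by the square roots of their weights, and use them as the columns of $(X,(Y_i),W)\neq0$. Then $|C_2X|\geq\gamma|W|$ and $XX^*=Y_iY_i^*$. Hence $Y_i=XV_i$ with $V_i$ unitary, and $(X,W)\neq(0,0)$. For $i\in\K$ let $V_i$ be the diagonal matrix of the corresponding values $e^{-j\theta_i}$. This gives (\ref{dual}).

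The second assertion follows from the first, since enlarging $\M$ weakens admissibility, and every tuple is admissible if $\#\K\leq1$.

For the third, let $P=\sum_{i\in\M}P_i$ and $H=(I-\sum_{i\in\K}H_i)^{-1}\sum_{i\in\M}H_i$. By Assumption~\ref{as:stab}, $H$ has spectral radius less than one. Taking $\vec\theta=0$, $w=0$ and all $y_i$ equal in (\ref{form}) gives $H^*PH\prec P$, so $P\succ0$. Taking $w=0$ and only one $y_i\neq0$ gives $y_i^*P_iy_i>x^*Px\geq0$.
\end{proof}

Next we give an upper bound that holds uniformly over the waveforms.

\begin{proposition}\label{prop:upper}
Let $\gamma$ be feasible. There are constants $\e_0,\kappa_0,c_0>0$ such that, for $0<\e\leq\e_0$ and every waveform with $|\eta_i|\leq1$ and $|\dot\eta_i|\leq1$, the system (\ref{system}) is stable and
\[
\kappa(\e)\leq\kappa_0,\qquad g(\e)\leq\max(\|T\|_\infty,\gamma)+c_0\sqrt\e .
\]
\end{proposition}

\begin{proof}
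The letter $c$ stands for constants that depend only on the nominal system, $\gamma$ and the $P_i$. By compactness, (\ref{form}) implies that for some $\alpha>0$
\begin{equation}\label{finsler}
q(\zeta)+\alpha|\zeta|^2\leq c\,|L(\vec\theta)\zeta|^2\qquad\mbox{for all }\zeta\mbox{ and }\vec\theta .
\end{equation}
Let $\Pi$ be the orthogonal projection onto the frequencies $|\omega|\leq\e^{-1/2}$, let $\Pi^\perp=I-\Pi$, and write $f^{\rm lo}=\Pi f$, $f^{\rm hi}=\Pi^\perp f$. For $\mu\in[0,1]$ put
\[
S_{i,\mu}=(1-\mu)S_i^0+\mu S_i^\e,\qquad \Lop_{\e,\mu}=(1-\mu)\Lop_0+\mu\Lop_\e .
\]
Let $\Theta_i=(1+\e)^{-1}\Pi^\perp S_{i,\mu}\Pi^\perp$ for $i\in\M$, and $\Theta_i=S_i^0\Pi^\perp$ for $i\in\K$. By Lemma~\ref{lem:split}, and because $S_i^0$ commutes with $\Pi$,
\[
\|\Theta_i\|\leq1,\qquad \|S_{i,\mu}-S_i^0\Pi-\Theta_i\|\leq c\sqrt\e .
\]

Suppose that $x\in\mathcal{X}$ and $\Lop_{\e,\mu}x=Bw+f$, and put $\varrho=\|f\|+\sqrt\e(\|x\|+\|w\|)$. Applying $\Pi$ gives $\|\Lop_0x^{\rm lo}-Bw^{\rm lo}\|\leq c\varrho$, whence
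\begin{equation}\label{low}
\|x^{\rm lo}\|\leq c(\|w\|+\varrho),\qquad \|Cx^{\rm lo}\|\leq\|T\|_\infty\|w^{\rm lo}\|+c\varrho .
\end{equation}
The first block row gives $\|x_1^{\rm hi}\|\leq\sqrt\e\,\|\dot x_1\|\leq c\varrho$. Applying $\Pi^\perp$ to the second block row then gives
\[
\Big\|x_2^{\rm hi}-\sum_{i=1}^mH_i\Theta_ix_2^{\rm hi}-B_2w^{\rm hi}\Big\|\leq c\varrho .
\]
Insert the Fourier transform of $(x_2^{\rm hi},(\Theta_ix_2^{\rm hi})_{i\in\M},w^{\rm hi})$ at frequency $\omega$ into (\ref{finsler}), with $\theta_i=\omega\tau_i$ modulo $2\pi$, and integrate over $\omega$. The terms with $P_i$ have a nonnegative integral, because $\Theta_i$ is a contraction that commutes with $P_i^{1/2}$. Thus
\begin{equation}\label{high}
\|C_2x_2^{\rm hi}\|^2+\alpha\|x_2^{\rm hi}\|^2\leq\gamma^2\|w^{\rm hi}\|^2+c\varrho^2 .
\end{equation}
The low and high frequency parts are orthogonal, so (\ref{low}) and (\ref{high}) yield
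\begin{equation}\label{both}
\|x\|\leq c(\|w\|+\varrho),\qquad \|Cx\|\leq\max(\|T\|_\infty,\gamma)\|w\|+c\varrho .
\end{equation}
For small $\e$ the first inequality, together with the first block row, gives
\[
\|x\|+\|\dot x_1\|\leq c(\|w\|+\|f\|).
\]

With $w=0$, this says that $\Lop_{\e,\mu}$ is bounded below on $\mathcal{X}$, uniformly in $\mu$. By the method of continuity \cite[Theorem 5.2]{GT}, one endpoint of such a segment of operators is onto if the other one is. So $\Lop_\e$ is bijective. The same argument applies on the subspaces of signals that vanish before a given time, so $\Lop_\e^{-1}$ is causal. This proves stability and the bound on $\kappa(\e)$. The bound on $g(\e)$ is (\ref{both}) with $f=0$.
\end{proof}

We come to the main result. It says that a single generic waveform exhausts this uniform bound.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:index}--\ref{as:indep} hold, and let $\gamma^*=\max(\|T\|_\infty,\gamma_\M)$.
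\begin{enumerate}
\item Suppose that $\gamma_\M<\infty$. For every waveform, the system (\ref{system}) is stable for all small $\e$, and $\limsup_{\e\to0+}g(\e)\leq\gamma^*$. For every generic waveform,
\[
\lim_{\e\to0+}g(\e)=\gamma^* .
\]
\item Suppose that $\gamma_\M<\infty$ and $\gamma'<\gamma^*$. There is an $N$ such that $\liminf_{\e\to0+}g(\e)\geq\gamma'$ for every waveform that is generic of order $N$.
\item Suppose that $\gamma_\M=\infty$. Then $\lim_{\e\to0+}\kappa(\e)=\infty$ for every generic waveform.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove the following claim. \emph{Let $0\leq\gamma'<\gamma_\M$ and $\kappa_0<\infty$. There is an $N$ such that, for every waveform that is generic of order $N$ and all small $\e$,}
\begin{equation}\label{alternative}
\kappa(\e)>\kappa_0\quad\mbox{or}\quad g(\e)>\gamma' .
\end{equation}

Choose $\gamma\in(\gamma',\gamma_\M)$, and take $X$, $W$, $V_i$ as in (\ref{dual}). For a $\delta>0$ to be fixed below, let $N$ and $u_\e$ be given by Theorem~\ref{thm:kron}. Put
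\[
x_2=Xu_\e,\qquad w=Wu_\e,\qquad v=A_0^{(12)}x_2+\sum_{i=1}^mA_i^{(12)}S_i^\e x_2+B_1w,
\]
and let $x_1\in L_2$ solve $\dot x_1+x_1=v$. By (\ref{kron1}) we have
\[
\|x_2\|=|X|,\qquad \|w\|=|W|,\qquad \|C_2x_2\|=|C_2X|,
\]
and Young's inequality gives $\|x_1\|\leq\|v\|_{L_1}\to0$. Let $f=\Lop_\e x-Bw$. Its first block has norm $O(\|x_1\|)$. By (\ref{dual}), its second block equals $\sum_iH_iX(V_iu_\e-S_i^\e u_\e)$ up to a term of norm $O(\|x_1\|)$. Hence
\[
\limsup_{\e\to0+}\|f\|\leq c\delta,\qquad c=\sum_{i=1}^m\|H_iX\| .
\]

Suppose that (\ref{alternative}) fails along a sequence $\e\to0$. Along that sequence $x=\Lop_\e^{-1}(Bw+f)$, and in the limit we obtain
\[
|X|\leq\kappa_0\left(\|B\|\,|W|+c\delta\right),\qquad \gamma|W|\leq|C_2X|\leq\gamma'|W|+\|C\|\kappa_0c\delta .
\]
If $W=0$, then $X\neq0$ and the first inequality is false for small $\delta$. If $W\neq0$, the second one is false for small $\delta$. How small $\delta$ must be does not depend on the waveform. This proves the claim.

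The third assertion follows by taking $\kappa_0$ arbitrary and $\gamma'=\|C\|\,\|B\|\kappa_0$, since both alternatives in (\ref{alternative}) then give $\kappa(\e)>\kappa_0$.

Now let $\gamma_\M<\infty$. After rescaling $\e$, Proposition~\ref{prop:upper} applies to any waveform. It gives stability, the upper limit in the first assertion, and a bound $\kappa(\e)\leq\kappa_0$ for small $\e$, where $\kappa_0$ does not depend on the waveform. The operators $S_i^\e$ converge strongly to $S_i^0$. So for each $w\in L_2$, with $x^0=\Lop_0^{-1}Bw$,
\[
\|\Lop_\e^{-1}Bw-x^0\|\leq\kappa_0\|(\Lop_0-\Lop_\e)x^0\|\to0 .
\]
Hence $\liminf g(\e)\geq\|T\|_\infty$ for every waveform. This settles the second assertion if $\gamma'\leq\|T\|_\infty$. Otherwise $0\leq\gamma'<\gamma_\M$, and it follows from (\ref{alternative}). Letting $\gamma'$ increase to $\gamma^*$ completes the proof of the first assertion.
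\end{proof}

\begin{remark}\rm
By the second assertion and Proposition~\ref{prop:generic}, finitely many sinusoids suffice to come within a given tolerance of $\gamma^*<\infty$. Their number depends on the system, the tolerance and the band $(0,\Omega]$. It does not depend on the nonzero amplitudes, the phases, or the choice of rationally independent frequencies in that band.
\end{remark}

\begin{remark}\rm
Since $\gamma_\M\geq\gamma_\emptyset$, the singular value curves of $T$ cross any level above $\gamma_\M$ only finitely often \cite[Lemma A.2]{GM}. A level set search for $\gamma^*$ can therefore be started at $\gamma_\M$. If $\#\K\leq1$, this starting level is obtained from (\ref{lmi}), without sweeping a torus.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Comparison with the strong H-infinity norm}
In two common situations $\gamma_\M=\gamma_\emptyset$, so that the strong $\Hi$ norm is already the right measure. The first is when only one $H_i$ is nonzero, because the other $V_l$ in (\ref{dual}) can then be replaced by $I$. The second is when $x_2$ is scalar. In that case Assumption~\ref{as:stab} gives $\sum_i|H_i|<1$, and the triangle inequality in (\ref{dual}) gives $\gamma_\M\leq|C_2||B_2|/(1-\sum_i|H_i|)=\gamma_\emptyset$. This covers Example 4.1 of \cite{GM}.

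With two delays and two algebraic variables, the ratio is unbounded. Let $\M=\{2\}$ and consider
\[
x(t)=c\,\Sigma_1x(t-\tau_1)+c\,\Sigma_2x(t-\tau_2-\e\eta_2(t))+w(t),\qquad z(t)=x(t),
\]
where $c>0$ and
\[
\Sigma_1=\left[\begin{array}{rr}1&0\\0&-1\end{array}\right],\qquad
\Sigma_2=\left[\begin{array}{rr}0&1\\1&0\end{array}\right].
\]
Since $(z_1\Sigma_1+z_2\Sigma_2)^2=(z_1^2+z_2^2)I$, Assumption~\ref{as:stab} holds for $c<1/\sqrt2$. The strong $\Hi$ norm is at most $(1+2c)/(1-2c^2)$, and thus at most $4$ for $c\leq1/2$.

For $c<1/2$, the equation in (\ref{dual}) implies $|W|\geq(1-2c)|X|$, with equality for $X=I$ and $V_i=\Sigma_i$. So $\gamma_\M=1/(1-2c)\geq\|T\|_\infty$, and
\[
\lim_{\e\to0+}g(\e)=\frac1{1-2c}
\]
for all nominal delays and every generic waveform. For $c=0.499$ the limit is $500$. For $1/2\leq c<1/\sqrt2$, choose $\vartheta$ with $2c\cos\vartheta=1$. Then (\ref{dual}) holds for every $\gamma$, with $X=I$, $W=0$, $V_1=e^{j\vartheta}\Sigma_1$ and $V_2=e^{-j\vartheta}\Sigma_2$. Hence $g(\e)=\kappa(\e)\to\infty$ for every generic waveform, although the strong $\Hi$ norm is finite.

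\subsection{Waveforms that are not worst case}
We return to Example~\ref{ex:ico}. It shows that modulating the delays with unrelated periods is not enough: the higher derivatives in Definition~\ref{def:generic} matter.

\begin{proposition}\label{prop:triangle}
In Example~\ref{ex:ico} we have $g(\e)\to3$ for every generic waveform. Suppose instead that each $\eta_i$ is continuous, periodic and piecewise affine, with finitely many corners per period, and that its period $p_i$ satisfies $\tau_1/p_i\notin\mathbb{Q}$. Then $\limsup_{\e\to0+}g(\e)<3$.
\end{proposition}

\begin{proof}
Take $x=(w,z)$ as the state. By Proposition~\ref{prop:dual}, $\gamma_\M$ is the supremum of $|W+R_1WV_1+R_2WV_2|/|W|$. This is $3$, attained for $W=I$ and $V_i=R_i^{-1}$. As $\|T\|_\infty\leq3$, the first statement follows from Theorem~\ref{thm:main}.

For the second, suppose that $g(\e)\to3$ along a sequence $\e\to0$. There are then signals $w=w_\e$ of norm one with $\|z\|\to3$. The three terms of $z$ have norms tending to one, so
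\begin{equation}\label{fixed}
\|R_iS_i^\e w-w\|\to0,\qquad i=1,2 .
\end{equation}

Let $Y$ be the $\sqrt\e$-neighborhood of a fixed progression $b+p_i\Z$. By (\ref{fixed}), the scalar function $|w|$ is asymptotically invariant under $S_1^\e$. So, for each fixed $L$, the energies of $w$ on $Y,\phi_1(Y),\ldots,\phi_1^{L}(Y)$ differ by $o(1)$. These sets are disjoint for small $\e$, because $\tau_1/p_i$ is irrational. As $L$ is arbitrary, the energy of $w$ on $Y$ tends to zero.

Let $\Gamma$ be the free group on two letters, with derived series $\Gamma',\Gamma'',\ldots$, and let $v\in\Gamma'''$. Then $v$ lies in the second derived subgroup of a group generated by finitely many words $v_l\in\Gamma'$. The operator $v_l(S_1^\e,S_2^\e)$ is the composition with a map that moves points by $O(\e)$, since the nominal delays cancel. The corners of this map and of its inverse lie within $O(\e)$ of finitely many fixed progressions $b+p_i\Z$. Let $Z$ be the $\sqrt\e$-neighborhood of the union of these progressions over all $l$. For $t\notin Z$ and small $\e$, all these maps are affine on $[t-\sqrt\e/2,t+\sqrt\e/2]$. The second derived subgroup of the affine group of the line is trivial, so the map associated with $v$ fixes $t$. Thus $v(S_1^\e,S_2^\e)w=w$ outside $Z$.

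Constant matrices commute with the $S_i^\e$, so (\ref{fixed}) also gives
\[
\|v(R_1,R_2)\,v(S_1^\e,S_2^\e)w-w\|\to0 .
\]
Since the energy of $w$ on $Z$ tends to zero, we conclude that $\|v(R_1,R_2)w-w\|\to0$. The icosahedral group equals its derived subgroup, so each of its $60$ elements has the form $v(R_1,R_2)$ with $v\in\Gamma'''$. These $60$ matrices sum to zero. Averaging over them gives $\|w\|\to0$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conc}
We studied strongly stable DDAEs of index one under a fixed modulation of some of the delays, the other delays being rationally independent. The findings are the following.
\begin{enumerate}
\item Generically modulated delays imitate every admissible tuple of unitary matrices, at all sufficiently small amplitudes.
\item For a generic waveform the gain tends to $\max(\|T\|_\infty,\gamma_\M)$ if this value is finite, and no waveform has a larger limiting gain. The conservatism of (\ref{lmi}) for constant delays therefore describes the typical behavior of modulated ones.
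\item The limit can be arbitrarily larger than the strong $\Hi$ norm, and piecewise affine waveforms need not reach it.
\end{enumerate}
The proof gives no rate of convergence. It uses pulses of width $\e^{k-1/2}$, where $k$ may be large, so the result concerns models whose feedthrough paths are not filtered. When $\gamma_\M=\infty$ we proved that the internal gain diverges, but not that the system is unstable for a fixed $\e$. We also do not know whether one sinusoid per delay is enough for (\ref{limit}).

\appendix
\section{Some technical lemmas}\label{sec:app}

Lubotzky and Shalom \cite{LS} showed that unitary representations of a free group can be approximated by representations with finite image. We need the finite groups to be 2-groups, and obtain this by Doeblin's coupling method \cite{Lindvall}.

\begin{lemma}\label{lem:coupling}
Let $\mathcal{V}\subset\mathrm{U}(d)$ be finite and $\beta>0$. There are a finite 2-group $G$, a map $\Phi:G\to\mathrm{U}(d)$, and elements $\sigma_V\in G$ such that
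\[
\frac1{\#G}\sum_{\rho\in G}\left|\Phi(\sigma_V\rho)-V\Phi(\rho)\right|^2\leq\beta,\qquad V\in\mathcal{V}.
\]
If $V=I$, then $\sigma_V$ is the identity.
\end{lemma}

\begin{proof}
Let $\alpha=\sqrt{\beta/2}$, and choose an $\alpha$-net of $\mathrm{U}(d)$ with $K$ elements. For a sequence $Q_1,\ldots,Q_n$ in the net and $b\in\mathbb{F}_2^n$, put $f_l(b)=Q_1^{b_1}\cdots Q_l^{b_l}$, with exponents read as $0$ or $1$, and $f_0=I$. Let $G$ be the group of all permutations $b\mapsto b'$ of $\mathbb{F}_2^n$ of the form
\[
b_l'=b_l+c_l(b_1,\ldots,b_{l-1}),\qquad l=1,\ldots,n,
\]
with arbitrary functions $c_l$. It has order $2^{2^n-1}$ and acts transitively.

For $V\in\mathcal{V}$ we define $b'=\sigma_V(b)$ one bit at a time. Write $Z_l=f_l(b')^{-1}Vf_l(b)$, so that $Z_0=V$ and
\[
Z_l=Q_l^{-b_l'}Z_{l-1}Q_l^{b_l}.
\]
Set $b_l'=b_l$ if $|Z_{l-1}-I|\leq\alpha$, and $b_l'=b_l+1$ otherwise. Since $Z_{l-1}$ depends on $b$ only through $b_1,\ldots,b_{l-1}$, we have $\sigma_V\in G$. If $|Z_{l-1}-I|\leq\alpha$, then $Z_l$ is unitarily similar to $Z_{l-1}$, so the inequality persists. In particular, $\sigma_I$ is the identity.

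Now let all $Q_l$ and $b_l$ be independent and uniformly distributed. If $|Z_{l-1}-I|>\alpha$, then with conditional probability at least $1/(2K)$ we have $b_l=0$ and $|Q_l-Z_{l-1}|\leq\alpha$. In that event $Z_l=Q_l^{-1}Z_{l-1}$ is within $\alpha$ of $I$. So the probability of $|Z_n-I|>\alpha$ is at most $(1-\frac1{2K})^n$. Choose $n$ with
\[
\#\mathcal{V}\cdot\Big(1-\frac1{2K}\Big)^n\leq\frac{\beta}{8d}.
\]
By averaging, there is a fixed sequence $Q_1,\ldots,Q_n$ such that, for every $V\in\mathcal{V}$, at most a fraction $\beta/(8d)$ of the $b$ have $|Z_n-I|>\alpha$. We have $|f_n(b')-Vf_n(b)|=|Z_n-I|\leq2\sqrt d$. The mean square of this quantity over $b$ is therefore at most $\alpha^2+4d\cdot\beta/(8d)=\beta$. Finally put $\Phi(\rho)=f_n(\rho(0))$. By transitivity, $\rho(0)$ is uniformly distributed when $\rho$ is.
\end{proof}

The \emph{Nottingham group} over $\mathbb{F}_2$ is the group of formal power series $s+c_2s^2+c_3s^3+\cdots$, with $c_l\in\mathbb{F}_2$, under composition. We use the theorem of Leedham-Green and Weiss that \emph{every finite 2-group is isomorphic to a subgroup of this group} \cite[Theorem 3]{Camina}.

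\begin{lemma}\label{lem:nott}
Let $G$ be a finite 2-group. There are an integer $k\geq2$ and a free action of $G$ on $s\mathcal{A}$, where $\mathcal{A}=\mathbb{F}_2[s]/(s^k)$, in which every element acts by a map of the form
\[
\alpha\mapsto\alpha+s\sum_{r=0}^{k-2}p_r\alpha^r,\qquad p_r\in\mathcal{A}.
\]
\end{lemma}

\begin{proof}
Embed $G$ in the Nottingham group, and let $\mathcal{N}_k$ be the quotient obtained by truncating the series modulo $s^{k+1}$. For large $k$ the group $G$ injects into $\mathcal{N}_k$, and so acts freely on it by left multiplication. Each element of $\mathcal{N}_k$ can be written as $s(1+\alpha)$ with a unique $\alpha\in s\mathcal{A}$. Substituting it into $\sigma(s)=s+\sum_{l=2}^kc_ls^l$ shows that $\sigma$ acts by
\[
\alpha\mapsto\alpha+s\sum_{l=2}^kc_ls^{l-2}(1+\alpha)^l .
\]
Expand in powers of $\alpha$, and note that $s\alpha^r=0$ for $r\geq k-1$.
\end{proof}

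\begin{lemma}\label{lem:split}
Let $|\eta_i|\leq1$, $|\dot\eta_i|\leq1$ and $0<\e\leq1/4$. Let $\Pi$ be the projection onto the frequencies $|\omega|\leq\e^{-1/2}$. Then $\|S_i^\e\|\leq1+\e$ and, with an absolute constant $c$,
\[
\|(S_i^\e-S_i^0)\Pi\|+\|\Pi(S_i^\e-S_i^0)\|\leq c\sqrt\e .
\]
\end{lemma}

\begin{proof}
A change of variables gives $\|S_i^\e\|\leq(1-\e)^{-1/2}\leq1+\e$. For $f=\Pi f$ we have $\|\dot f\|\leq\e^{-1/2}\|f\|$ and
\[
(S_i^\e-S_i^0)f=-\int_0^\e\eta_i\,S_i^{\e'}\dot f\,d\e',
\]
which bounds the first term. The second term equals $\|((S_i^\e)^*-(S_i^0)^*)\Pi\|$. With $\psi=\phi_i^{-1}$ we have $(S_i^\e)^*f=\dot\psi\cdot(f\circ\psi)$, where
\[
\psi(t)=t+\tau_i+\e\,\eta_i(\psi(t)),\qquad |\dot\psi-1|\leq2\e .
\]
The function $\eta_i\circ\psi$ is bounded by $1$ and has Lipschitz constant at most $2$. So the previous estimate applies to $f\circ\psi-f(\cdot+\tau_i)$, and the factor $\dot\psi$ contributes $O(\e)\|f\|$.
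\end{proof}

\end{document}
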